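# Optimality Conditions for Vector-Valued n-Set Functions on Measure Spaces with Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin characterized the proper solutions of convex differentiable programs with n-set functions by Kuhn–Tucker conditions, assuming an atomless measure. We extend this theorem to every finite measure space. Under a Slater condition, and with derivatives bounded on the atoms, a proper solution satisfies the Kuhn–Tucker conditions with positive weights up to an explicit error. After normalization, the error depends on the masses of the atoms, the number of objectives and constraints, and the modulus of differentiability. It vanishes when there are no atoms. For convex programs the conditions are also sufficient up to the same error. The error is best possible up to an absolute constant, for all numbers of objectives and constraints, for every convex modulus, and on every space in which no atom carries more than a quarter of the mass.

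## 1. Introduction

Morris [20] introduced derivatives and convexity for functions of a measurable set, and Corley [4] extended the theory to functions of $n$ sets. Let $(X,\Gamma,\mu)$ be a finite measure space, and let $F:\Gamma^n\to\mathbb R^p$ and $G:\Gamma^n\to\mathbb R^m$, where $p,m\ge1$. We study the problem

$$
\text{minimize } F(\Lambda)\quad\text{subject to}\quad \Lambda=(\Lambda_1,\dots,\Lambda_n)\in\Gamma^n,\quad G(\Lambda)\leqq0. \tag{P1}
$$

Lin [14, Theorem 3.11] proved that a feasible point is a proper solution if and only if it satisfies the Kuhn–Tucker conditions with strictly positive weights on the objectives. In that theorem $\mu$ is atomless, $L_1(\mu)$ is separable, $F$ and $G$ are convex and differentiable, and two constraint qualifications hold. Related multiobjective results are due to Hsia and Lee [10] and Zalmai [25]. For later optimality conditions and algorithms, see [5, 8, 23].

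This theory rests on Lyapunov's convexity theorem, which fails in the presence of atoms. It therefore excludes indivisible items and problems discretized on a mesh. Some approximate substitutes are known. Elton and Hill [6] bounded the nonconvexity of the range of a vector measure in terms of its largest atom. Estimates of Shapley–Folkman type bound the duality gap of separable programs [1, 11]. The approximate maximum principle [19, Section 6.4] gives necessary conditions for discretized control systems, with an error that tends to zero with the mesh.

We determine the order of the error in Lin's theorem as a function of the measure space. Put $k=p+m$. From the masses of the atoms and the modulus of differentiability $\omega$, we define an explicit number $\Theta_k(\omega)$. Theorem 3.3 shows that, under a Slater condition and a normalization of the derivatives, the Kuhn–Tucker conditions hold with error $O(\Theta_k(\omega))$. Its atomless case contains Lin's theorem. Theorem 3.7 gives a matching lower bound on the same measure space, already for convex programs, provided that $\omega$ is convex and no atom has more than a quarter of the mass.

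For example, with equal atoms of relative mass $\alpha\le1/4$ and $\omega(t)=t^2$, the worst error has order

$$
\alpha^{1/2}k^{1/4}\quad\text{if }k\le\alpha^{-2/3},\qquad
\min\bigl\{1,\ (\alpha\log(2k\alpha^{2/3}))^{1/3}\bigr\}\quad\text{if }k\ge\alpha^{-2/3}.
$$

The proofs use discrepancy theory. For equal atoms, the rounding estimate we need follows from Spencer's theorem [24] and the binary rounding of Lovász, Spencer, and Vesztergombi [16]; compare Reis and Rothvoss [21]. For unequal atoms we prove a weighted form of Spencer's theorem that is sharp for every sequence of weights. To do so we run the random walk of Lovett and Meka [17], which followed Bansal [2], on successive blocks of atoms. We take steps orthogonal to the current point, as in [13]. The norm in our estimate is built from the one used by Montgomery-Smith [18] for Rademacher sums. The matrix in the lower bound is a variant of the random polytope construction in [15]. To our knowledge, the two-sided estimate for (P1) is new.

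## 2. Preliminaries

The letters $C,c$, with or without subscripts, denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $\log$ for $\log_2$ and $x^-=\max\{-x,0\}$.

Normalize $\mu$ so that $n\mu(X)=1$. Identify $\Lambda\in\Gamma^n$ with the subset $\bigcup_i\Lambda_i\times\{i\}$ of $Y=X\times\{1,\dots,n\}$. Then $\nu(\Lambda)=\sum_i\mu(\Lambda_i)$ is a probability measure on $Y$, and each atom of $\mu$ gives $n$ atoms of $\nu$. Let

$$a_1\ge a_2\ge\cdots\ge0$$

be the masses of the atoms of $\nu$, followed by zeros if there are only finitely many.

Fix $\Omega\in\Gamma^n$ and put $\sigma=1-2\chi_\Omega$, so that $\chi_\Lambda-\chi_\Omega=\sigma\chi_{\Lambda\triangle\Omega}$.

**Definition 2.1.** The function $F$ is *differentiable at $\Omega$* with derivative $f\in L_1(\nu;\mathbb R^p)$ if

$$
F(\Lambda)=F(\Omega)+DF(\Lambda)+o(\nu(\Lambda\triangle\Omega)),\qquad DF(\Lambda)=\int f(\chi_\Lambda-\chi_\Omega)\,d\nu .
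$$

We use $g$ and $DG$ in the same way for $G$. A *modulus* is a nondecreasing function $\omega:[0,1]\to[0,\infty]$, with $\omega(t)=o(t)$ as $t\to0$, such that every component of

$$F(\Lambda)-F(\Omega)-DF(\Lambda)\quad\text{and}\quad G(\Lambda)-G(\Omega)-DG(\Lambda)$$

is at most $\omega(\nu(\Lambda\triangle\Omega))$ for all $\Lambda$. If all these components are nonnegative for all $\Lambda$, we call $F$ and $G$ *convex at $\Omega$*.

This is the differentiability of [4, 14]; the restrictions of $f$ to the $n$ copies of $X$ are the partial derivatives. A modulus always exists. When there are atoms the derivative need not be unique, and our statements refer to a given derivative and a modulus for it.

On an atomless space, a function that is convex in the sense of [14] and differentiable at $\Omega$ is convex at $\Omega$. Indeed, passing to the limit along a Morris sequence for $(\Omega,\Lambda,t)$ gives $tDF(\Lambda)+o(t)\leqq t(F(\Lambda)-F(\Omega))$.

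**Definition 2.2.** Let $\mathcal A$ be the feasible family of (P1). A point $\Omega\in\mathcal A$ is a *proper solution* if the closed cone generated by $F(\mathcal A)+\mathbb R^p_+-F(\Omega)$ meets $-\mathbb R^p_+$ only at $0$ (Benson [3]). For $0<\kappa\le1$, put

$$F_j^\kappa=(1-\kappa)F_j+\frac\kappa p\sum_{i=1}^pF_i .$$

We call $\Omega\in\mathcal A$ *$\kappa$-proper* if no $\Lambda\in\mathcal A$ satisfies $F^\kappa_j(\Lambda)<F^\kappa_j(\Omega)$ for all $j$.

A point is proper if and only if it is $\kappa$-proper for some $\kappa$; compare Henig [9]. If it is $\kappa$-proper for no $\kappa$, the normalized differences $F(\Lambda)-F(\Omega)$ accumulate, as $\kappa\to0$, at a unit vector of $-\mathbb R^p_+$. For the other direction, the inequalities $(1-\kappa)y_j+\frac\kappa p\sum_i y_i<0$ define an open cone that contains $-\mathbb R^p_+\setminus\{0\}$ and is stable under subtraction of $\mathbb R^p_+$. Also, any minimizer of $\lambda\cdot F$ on $\mathcal A$ with $\lambda>0$ is proper.

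The conical hull is not printed in [14, Definition 3.6], but it is needed there. Without it, $F(\Lambda)=(-\nu(\Lambda),\nu(\Lambda)^2)$, $G\equiv-1$, and $\Omega=\emptyset$ would contradict [14, Theorem 3.11].

**Definition 2.3.** For feasible $\Omega$, the *Kuhn–Tucker error* of $(\lambda,v)\in\mathbb R^p_+\times\mathbb R^m_+$ is

$$
\begin{aligned}
\delta(\lambda,v)&=\int[\sigma(\lambda\cdot f+v\cdot g)]^-\,d\nu-v\cdot G(\Omega)\\
&=-\min_{\Lambda\in\Gamma^n}\bigl\{\lambda\cdot DF(\Lambda)+v\cdot(G(\Omega)+DG(\Lambda))\bigr\}.
\end{aligned}\tag{1}
$$

The integral and $-v\cdot G(\Omega)$ are both nonnegative. Hence $\delta(\lambda,v)=0$ is exactly the variational inequality together with complementary slackness, that is, conditions (12) and (13) of [14].

**Definition 2.4.** For a nonincreasing nonnegative sequence $w$ and an integer $k\ge1$, let

$$
[w]_k=\max_{1\le s\le k}\ \max\Bigl\{\sum_{h=1}^sw_hy_h:\ 0\le y_h\le1,\ \ \sum_{h=1}^sy_h^2\le\log\frac{2k}s\Bigr\}. \tag{2}
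$$

For an integer $N\ge1$, merge the atoms $N$ at a time by setting $w^N_h=\sum_{(h-1)N<i\le hN}a_i$. Define

$$
\beta_k(N)=[w^N]_k,\qquad \Theta_k(\omega)=\inf_{N\ge1}\bigl\{N\omega(1/N)+\beta_k(N)\bigr\}. \tag{3}
$$

**Lemma 2.5.** *Let $w,w'$ be nonincreasing nonnegative sequences.*

(i) *If $\sum_{h\le s}w_h\le b\sum_{h\le s}w'_h$ for all $s$, then $[w]_k\le b[w']_k$.*

(ii) *$[w]_k$ is nondecreasing in $k$, and $[w]_{2k}\le3[w]_k$.*

(iii) *$a_1\le\beta_k(N)\le1$, and $\beta_k(N')\le(N'/N)\beta_k(N)$ for $N'\ge N$.*

*In particular, $a_1\le\Theta_k(\omega)\le1$, and $\Theta_k(\omega)=0$ if and only if $\mu$ is atomless.*

*Proof.* By rearrangement we may restrict (2) to nonincreasing $y$. Summation by parts then gives (i).

Monotonicity in $k$ is clear. Let $y$ be nonincreasing and admissible for $(2k,s)$, and put $s'=\lceil s/2\rceil$. Since $\log(4k/s)\le2\log(2k/s')$, the first $s'$ coordinates of $y/\sqrt2$ are admissible for $(k,s')$. The first $s'$ terms of $\sum w_hy_h$ carry at least half of that sum. This proves (ii), because $2\sqrt2<3$.

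Finally, $w_1\le[w]_k\le\sum_h w_h$, and $\sum_{i\le sN'}a_i\le(N'/N)\sum_{i\le sN}a_i$. Together with (i), this proves (iii). ∎

**Lemma 2.6** (Lyapunov; see [22, Theorem 5.5 and its proof]). *On a finite atomless measure space, let $\phi$ be an integrable $\mathbb R^k$-valued function and let $0\le u\le1$ be measurable. Then $\int_E\phi=\int u\phi$ for some measurable set $E$.*

**Lemma 2.7** (Freedman [7]). *Suppose that a real martingale starts at $0$, has increments of absolute value at most $b$, and has sum of conditional variances at most $V$. Then its absolute value reaches $D>0$ with probability at most $2\exp(-D^2/(2V+2bD))$.*

## 3. Main Results

We begin with a rounding lemma for vectors of unequal sizes. A coordinate is called *fractional* if it lies in $(0,1)$.

**Lemma 3.1.** *Let $k\le2^J$, and let $I$ be the disjoint union of finite sets $I_0,\dots,I_J$. Suppose that $z_i\in\mathbb R^k$ satisfies $\|z_i\|_\infty\le b_j$ for $i\in I_j$, and that $W>0$ satisfies*

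$$
(J-j+1)\sum_{h=0}^j2^hb_h^2\le W^2,\qquad j=0,\dots,J. \tag{4}
$$

*If $x\in[0,1]^I$ and $\sum_{i\in I_j}x_i\le2^j$ for every $j<J$, then some $x'\in\{0,1\}^I$ satisfies*

$$\Bigl\|\sum_i(x_i'-x_i)z_i\Bigr\|_\infty\le CW .$$

*Proof.* By the cost of a change in $x$ we mean the $\ell_\infty$-norm of the resulting change in $\sum x_iz_i$.

*Step 1.* Suppose first that $|I_j|\le2^j$ for all $j\le J$. In this case we prove the assertion with the additional property that no block sum $\sum_{i\in I_j}x_i$ increases.

We proceed in rounds $r=0,\dots,J$. In round $r$ put $n_j=2^{j-r}$. At the start of the round, $I_j$ has at most $\max\{n_j,16\}$ fractional coordinates. We claim that this number can be reduced to at most $n_j/2$ in all blocks with $n_j\ge32$, leaving the other blocks and all block sums unchanged, at total cost at most

$$D=8\sqrt{(r+1)2^{-r}}\;W .$$

Fix a small $\eta>0$. We move $x$ by a random walk, and let $y\in\mathbb R^k$ be the change in $\sum x_iz_i$ since the start of the round. Call a coordinate $i$ *live* if $\eta<x_i<1-\eta$, and call a row $l\le k$ *full* if $|y_l|\ge D$.

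Treat the blocks with $n_j\ge32$ in increasing order of $j$. While $I_j$ has more than $n_j/2$ live coordinates, repeat the following step. If more than $n_j/8$ rows are full, stop the whole walk and declare failure. Otherwise, consider the vectors $e$ supported on the live coordinates of $I_j$ that satisfy

$$
\sum_i e_i=0,\qquad \sum_i e_ix_i=0,\qquad \sum_i e_i(z_i)_l=0\ \text{ for every full row }l.
$$

They form a space of dimension at least $n_j/2-n_j/8-2\ge n_j/4$. Choose $e$ uniformly from an orthonormal basis of this space, and replace $x$ by $x\pm\eta e$ with an independent uniform sign.

Each step keeps $x$ in the cube and preserves the block sums, the integer coordinates, and the full rows. It increases $\sum x_i^2$ by exactly $\eta^2$. Since at most $n_j$ coordinates of $I_j$ ever move, at most $n_j/\eta^2$ steps are taken in that block.

Each $y_l$ is a martingale whose increments tend uniformly to zero with $\eta$. A step in $I_j$ has conditional variance at most $\eta^2n_jb_j^2/(n_j/4)=4\eta^2b_j^2$. By (4), the conditional variances accumulated until the treatment of $I_j$ ends sum to at most

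$$
4\sum_{h\le j}n_hb_h^2\le V_j:=\frac{4\cdot2^{-r}W^2}{J-j+1}.
$$

Put $d=J-j+r$. For small $\eta$, Lemma 2.7 shows that a given row is full by that time with probability at most

$$2e^{-D^2/(4V_j)}=2e^{-4(r+1)(J-j+1)}\le2e^{-4(d+1)} .$$

Since $k/n_j\le2^d$, Markov's inequality bounds the probability of failure in $I_j$ by $16\cdot2^de^{-4(d+1)}$. The sum of these bounds over $d\ge0$ is less than $1/2$. Hence some realization of the walk does not fail, and its cost is at most $D+o(1)$ as $\eta\to0$. Any limit point of the resulting vectors proves the claim.

The costs of the rounds sum to at most $CW$. Afterwards each block has at most 16 fractional coordinates, which we replace by $0$. This does not increase the block sums. Since (4) gives $b_j\le2^{-j/2}W$, it costs at most $16\sum_j b_j\le CW$.

*Step 2.* Now consider the general case. If $I_J$ has more than $k$ fractional coordinates, the corresponding $z_i$ are linearly dependent, so we can make one of these coordinates an integer at no cost. Repeat this, and then remove the integer coordinates from $I_J$. We now have $\sum_{i\in I_j}x_i\le2^j$ for every $j\le J$.

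Round all coordinates down to multiples of $2^{-r_0}$, with $r_0$ so large that the cost is at most $W$. Suppose that the coordinates are multiples of $2^{-r}$, where $r\ge1$, and let $O$ be the set of $i$ for which $2^rx_i$ is odd. Then $|O\cap I_j|\le2^{j+r}$.

Apply Step 1 to the constant vector $1/2$ on $O$, with $J+r$ in place of $J$. The block $O\cap I_j$ receives the index $j+r$, and the first $r$ blocks are empty with bound $0$. Condition (4) holds with $2^{r/2}W$ in place of $W$. Let $\xi\in\{0,1\}^O$ be the result, and replace $x_i$ by $x_i+2^{1-r}(\xi_i-1/2)$ for $i\in O$.

The new coordinates lie in $[0,1]$ and are multiples of $2^{1-r}$. No block sum increases, and the cost is at most $C2^{-r/2}W$. Performing this for $r=r_0,\dots,1$ and adding the costs completes the proof. ∎

The next theorem takes the place of Lyapunov's theorem.

**Theorem 3.2.** *Let $\phi\in L_1(\nu;\mathbb R^k)$ have all components bounded by $1$ in absolute value on the atoms. If $N\ge1$ is an integer and $0\le u\le1/N$ is measurable, then some $E\in\Gamma^n$ satisfies*

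$$
\Bigl\|\int_E\phi\,d\nu-\int u\phi\,d\nu\Bigr\|_\infty\le C_1\frac{\beta_k(N)}N .
$$

*Proof.* Lemma 2.6 handles the atomless part of $Y$ without error, so we may suppose that $a_1>0$ and consider only the atoms. By adding zero components and using Lemma 2.5(ii), we may also suppose that $k=2^J$. Write $w=w^N$ and $\beta=[w]_k>0$.

Put $j_0=\lceil\log(J+1)\rceil$ and $q=2^{j_0}$. Then $J+1\le q\le k$, $q<2(J+1)$, and

$$\log(2k/q)=J+1-j_0\ge(J+1)/3 .$$

Thus $s=q$ and $y_h=1/3$ are admissible in (2), which gives

$$
\sum_{h\le q}w_h\le3\beta,\qquad qw_q\le3\beta. \tag{5}
$$

We also have

$$
\log\frac{2k}s\sum_{q<h\le s}w_h^2\le9\beta^2,\qquad q\le s\le k. \tag{6}
$$

To see this, write $Q=\log(2k/s)\le q$ and $S^2=\sum_{q<h\le s}w_h^2$, and suppose that $\sqrt Q\,S>3\beta$. Set $y_h=\sqrt Q\,w_h/S$ for $q<h\le s$, and $y_h=0$ otherwise. Then $\sum y_h^2=Q$, and (5) gives $y_h\le qw_q/(\sqrt Q\,S)<1$. So (2) yields $\beta\ge\sqrt Q\,S$, a contradiction.

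Let $x_i$ be the value of $u$ on the $i$th atom, and let $z_i$ be the integral of $\phi$ over that atom. Then $\|z_i\|_\infty\le a_i$. Leave the first $qN$ atoms out of $E$; by (5), this causes an error of at most $3\beta/N$. If there are infinitely many atoms, also leave out a tail of total mass at most $\beta$. Divide the remaining indices into the blocks

$$I_j=\{i:2^jN<i\le2^{j+1}N\}\quad(j_0\le j<J),\qquad I_J=\{i:i>2^JN\},$$

and put $b_j=w_{2^j}/N$. For $j<j_0$, let $I_j$ be empty and $b_j=0$.

Then $\|z_i\|_\infty\le b_j$ on $I_j$, and $\sum_{i\in I_j}x_i\le2^j$ for $j<J$. For $j\ge j_0$, the monotonicity of $w$, (5), and (6) give

$$
(J-j+1)\sum_{h\le j}2^hb_h^2\le\frac{J-j+1}{N^2}\Bigl(qw_q^2+2\sum_{q<h\le2^j}w_h^2\Bigr)\le\frac{27\beta^2}{N^2}.
$$

Apply Lemma 3.1 with $W=6\beta/N$, and put into $E$ the atoms with $x'_i=1$. ∎

We can now prove the optimality conditions.

**Theorem 3.3** (Necessary and Sufficient Conditions up to an Error). *Let $(X,\Gamma,\mu)$ be any finite measure space, normalized as in Section 2, and let $\Omega$ be feasible for* (P1). *Let $F$ and $G$ be differentiable at $\Omega$, with derivatives $f,g$ and modulus $\omega$. Suppose that all $|f_j|$ and $|g_j|$ are at most $1$ on the atoms. Put $k=p+m$ and $M=\max_j\|f_j\|_{L_1}$.*

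(a) *Suppose that $\Omega$ is $\kappa$-proper, and that some $B\in\Gamma^n$ and $\gamma>0$ satisfy*

$$G_j(\Omega)+DG_j(B)\le-\gamma,\qquad j=1,\dots,m. \tag{7}$$

*Then there are $\lambda\in\mathbb R^p$ and $v\in\mathbb R^m_+$, with $\sum_j\lambda_j=1$ and $\lambda_j\ge\kappa/p$ for all $j$, such that*

$$\delta(\lambda,v)\le C\Bigl(1+\frac M\gamma\Bigr)\Theta_k(\omega). \tag{8}$$

(b) *Suppose that $F$ and $G$ are convex at $\Omega$. Then* (7) *holds whenever $G_j(B)\le-\gamma$ for all $j$. Moreover, for all $\lambda\in\mathbb R^p_+$, $v\in\mathbb R^m_+$, and feasible $\Lambda$,*

$$\lambda\cdot F(\Lambda)\ge\lambda\cdot F(\Omega)-\delta(\lambda,v).$$

*Proof.* (a) Put $\Phi=(F^\kappa-F^\kappa(\Omega),\,G)$. Then $\Phi(\Omega)\leqq0$, and $\kappa$-properness gives

$$\max_j\Phi_j(\Lambda)\ge0\qquad\text{for all }\Lambda\in\Gamma^n. \tag{9}$$

Let $\phi$ be $\sigma$ times the derivative of $\Phi$. Each $F_j^\kappa$ is a convex combination of the $F_i$. Hence $|\phi_j|\le1$ on the atoms, and

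$$\Phi_j(\Omega\triangle E)\le\Phi_j(\Omega)+\int_E\phi_j\,d\nu+\omega(\nu(E)). \tag{10}$$

The set $\{\Phi(\Omega)+\int u\phi\,d\nu:0\le u\le1\}$ is convex, and it is compact by weak\* compactness. Apply the minimax theorem to this set and the unit simplex of $\mathbb R^k$. We obtain a number $\delta_0$, a function $0\le u\le1$, and a point $(\lambda',v')$ of the simplex such that

$$\Phi_j(\Omega)+\int u\phi_j\,d\nu\le-\delta_0\qquad\text{for all }j, \tag{11}$$

$$\lambda'\cdot DF^\kappa(\Lambda)+v'\cdot(G(\Omega)+DG(\Lambda))\ge-\delta_0\qquad\text{for all }\Lambda. \tag{12}$$

Taking $\Lambda=\Omega$ shows that $\delta_0\ge0$.

Fix an integer $K\ge1+3C_1$, and let $N\ge1$. Apply Theorem 3.2 to the $k+1$ functions $(\phi,1)$ and to $u/(KN)$. By Lemma 2.5, $\beta_{k+1}(KN)\le\min\{1,3K\beta_k(N)\}$. We therefore obtain a set $E$ with

$$
\nu(E)\le\frac1N,\qquad
\Bigl\|\int_E\phi\,d\nu-\frac1{KN}\int u\phi\,d\nu\Bigr\|_\infty\le\frac{3C_1\beta_k(N)}N .
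$$

Since $\Phi_j(\Omega)\le\Phi_j(\Omega)/(KN)$, relations (9)–(11) give

$$0\le-\frac{\delta_0}{KN}+\frac{3C_1\beta_k(N)}N+\omega(1/N).$$

As $N$ is arbitrary, $\delta_0\le C\Theta_k(\omega)$.

It remains to normalize the multipliers. Suppose that $\delta_0\le\gamma/2$, and put $\ell=\sum_j\lambda'_j$. Taking $\Lambda=B$ in (12) gives $\ell M-(1-\ell)\gamma\ge-\gamma/2$, so $1/\ell\le2(1+M/\gamma)$. Define

$$\lambda_j=(1-\kappa)\frac{\lambda'_j}\ell+\frac\kappa p,\qquad v=\frac{v'}\ell .$$

By (1) and (12), $\delta(\lambda,v)\le\delta_0/\ell$, which proves (8).

If instead $\delta_0>\gamma/2$, take $\lambda_j=1/p$ and $v=0$. Then $\delta(\lambda,v)\le M\le2M\delta_0/\gamma$, and (8) holds again.

(b) The first assertion follows from $G(\Omega)+DG(B)\leqq G(B)$. For feasible $\Lambda$ we have $G(\Omega)+DG(\Lambda)\leqq G(\Lambda)\leqq0$. Hence (1) gives

$$\lambda\cdot(F(\Lambda)-F(\Omega))\ge\lambda\cdot DF(\Lambda)\ge-\delta(\lambda,v).\qquad∎$$

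**Corollary 3.4.** *Let $\mu$ be atomless. Let $F$ and $G$ be differentiable and convex at a feasible point $\Omega$, and suppose that $G(B)<0$ for some $B$. Then $\Omega$ is a proper solution if and only if $\delta(\lambda,v)=0$ for some $\lambda\in\operatorname{int}\mathbb R^p_+$ and $v\in\mathbb R^m_+$.*

*Proof.* The condition on the atoms is empty, and $\Theta_k(\omega)=0$. Apply Theorem 3.3. ∎

This recovers [14, Theorem 3.11], without separability and without condition (10) of that paper.

*Remark 3.5.* Derivatives that are unbounded on the atoms can be handled by changing the reference measure, since the proofs use only that $\nu$ is a probability measure on $Y$. Put $H=\max\{1,|f_1|,\dots,|f_p|,|g_1|,\dots,|g_m|\}$ and $b=\int H\,d\nu$. With respect to $H\nu/b$, the functions $F/b$ and $G/b$ have derivatives bounded by $1$ and modulus $\omega(\min\{bt,1\})/b$. Theorem 3.3 then applies with the atoms of $H\nu/b$.

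We now show that (8) cannot be improved.

**Lemma 3.6.** *Let $l\ge2$, and let $w$ be a nonincreasing nonnegative sequence. There is a finite matrix $U$ with $l$ rows and entries in $[-1,1]$, whose rows sum to zero, such that*

$$\max_j(Ux)_j\ge c\,\theta\,[w]_l$$

*whenever $\theta\ge0$ and every coordinate of $x$ satisfies $|x_h|\ge\theta w_h$.*

*Proof.* If $l<1024$, take the single column $(1,-1,0,\dots,0)^T$. This suffices because $[w]_l\le3^{10}w_1$.

Otherwise put $k_0=\lfloor l/1024\rfloor$, so that $[w]_l\le3^{11}[w]_{k_0}$. Let $s$ and $y$ attain $[w]_{k_0}$ in (2), and put $L=256s$. We use the standard fact that there are $\xi_1,\dots,\xi_L\in\{-1,1\}^s$ with

$$\frac1L\sum_{r=1}^L|\xi_r\cdot x|\ge\frac14\|x\|_2\qquad\text{for all }x\in\mathbb R^s. \tag{13}$$

Indeed, for independent uniform sign vectors, Khintchine's inequality gives $\mathbb E|\xi_r\cdot x|\ge\|x\|_2/2$. By symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12], the expected supremum over $\|x\|_2\le1$ of the deviation of the average in (13) from its mean is at most $4\sqrt{s/L}=1/4$. So some realization satisfies (13).

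Split $\{1,\dots,s\}$ into consecutive sets $S_1,\dots,S_t$, closing each set as soon as its sum of $y_h^2$ reaches $1$. Each such sum is at most $2$, and $t\le1+\log(2k_0/s)$. By the Cauchy–Schwarz inequality,

$$[w]_{k_0}\le\sqrt2\sum_{i=1}^t\|w\chi_{S_i}\|_2 .$$

For each $r\le L$ and $\epsilon\in\{-1,1\}^t$, form the row that equals $\epsilon_i\xi_r$ on $S_i$ for every $i$. These rows occur in opposite pairs, and there are $2^tL\le1024k_0\le l$ of them. Add zero rows to obtain $U$. By (13),

$$
\max_j(Ux)_j=\max_r\sum_i|\xi_r\cdot(x\chi_{S_i})|\ge\frac14\sum_i\|x\chi_{S_i}\|_2\ge\frac{\theta}{4\sqrt2}[w]_{k_0}.\qquad∎
$$

**Theorem 3.7** (Sharpness). *Suppose that $a_1\le1/4$. Let $p,m\ge1$, $k=p+m$, and $\Omega\in\Gamma^n$. Let $\omega:[0,1]\to[0,\infty)$ be convex, with $\omega(0)=0$ and $\omega(t)=o(t)$. Then there are $F$ and $G$ with the following properties.*

(i) *They are restrictions to characteristic functions of convex functionals on $\{u:0\le u\le1\}$. They are differentiable and convex at $\Omega$, with modulus $\omega$ and with derivatives bounded by $1$ on all of $Y$.*

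(ii) *The point $\Omega$ is a $\frac12$-proper solution of* (P1), *and some $B$ satisfies $G_j(B)\le-1/4$ for all $j$.*

(iii) *For all $\lambda\in\mathbb R^p_+$ with $\sum_j\lambda_j=1$ and all $v\in\mathbb R^m_+$,*

$$\delta(\lambda,v)\ge c\,\Theta_k(\omega).$$

For these programs $1+M/\gamma\le5$, so (iii) matches (8) up to an absolute constant.

*Proof.* Write $\Theta=\Theta_k(\omega)$. If $\Theta=0$, take $F=0$ and $G_j=-1$. Suppose then that $\Theta>0$.

Let $N$ be the largest integer with $N\omega(1/N)\ge\Theta/2$, or let $N=1$ if there is none. By (3), $\beta_k(N+1)\ge\Theta/2$, so $\beta_k(N)\ge\Theta/4$. Since $\omega(t)/t$ is nondecreasing,

$$\omega(t)\ge\Theta t/2\qquad\text{for }1/N<t\le1. \tag{14}$$

Let $P$ be the union of the atoms numbered $1,4,7,\dots$. Then $\nu(P)\le a_1+(1-a_1)/3\le1/2$. Because no atom has mass above $1/4$, we can split $Y\setminus P$ into sets $R$ and $Z$ with

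$$1/8\le\nu(R)\le1/4,\qquad\nu(Z)\ge1/4 .$$

Group the atoms of $P$, in decreasing order, $N$ at a time, and let $w_h$ be the mass of the $h$th group. Put $l=\max\{p,m+1\}\ge k/2$. The partial sums of $w$ are at least one third of those of $w^N$. Hence Lemma 2.5 gives

$$[w]_l\ge\beta_k(N)/9\ge\Theta/36 .$$

Let $P_h$ be the union of those atoms of the $h$th group whose mass is at least $w_h/(2N)$. Then $w_h/2\le\nu(P_h)\le w_h$.

Take $U$ from Lemma 3.6. For $\Lambda\in\Gamma^n$ put $E=\Lambda\triangle\Omega$, and define

$$
\tau=\nu(E\cap R),\quad\zeta=\nu(E\cap Z),\quad x_h=\nu(E\cap P_h)-\tfrac14\tau\,\nu(P_h),\quad T_j=(Ux)_j .
$$

Each $T_j$ is a signed measure in $E$. Its density is bounded by $1$ on $P$ and by $1/8$ on $R$, and it vanishes on $Z$. Also $\sum_jT_j=0$, so $\max_jT_j\ge0$.

Suppose that $\tau\le1/N$. If $E\cap P_h$ is null, then $|x_h|\ge\tau w_h/8$. Otherwise $E$ contains an atom of $P_h$ up to a null set, and

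$$x_h\ge\frac{w_h}{2N}-\frac{w_h}{4N}\ge\frac{\tau w_h}4 .$$

Thus Lemma 3.6 gives $\max_jT_j\ge c\Theta\tau$. For $\tau>1/N$ we use (14). Consequently there is an absolute constant $c_1\le1/2$ such that, with $\varepsilon=c_1\Theta$ and $\Psi=\omega(\tau)-\varepsilon\tau$,

$$\tfrac12\max_jT_j+\Psi\ge0\qquad\text{for all }\Lambda. \tag{15}$$

*Case 1: $l=p$.* Put $F_j=T_j+\Psi$ and $G_j=-1$. Then $F_j^{1/2}=\frac12T_j+\Psi$ and $F(\Omega)=0$. So (15) proves (ii).

*Case 2: $l=m+1>p$.* Put

$$F_1=\dots=F_p=\tfrac12T_{m+1}+\zeta+\Psi,\qquad G_j=T_j-\zeta\quad(j\le m).$$

The matrix constructed in Lemma 3.6 contains a pair of opposite rows, so we may number its rows with $T_{m+1}=-T_1$. At a feasible point, $\zeta\ge\max\{0,T_1,\dots,T_m\}$ and $T_{m+1}\ge-\zeta$. Therefore

$$\tfrac12T_{m+1}+\zeta\ge\tfrac12\max\{T_{m+1},\zeta\}\ge\tfrac12\max_jT_j .$$

By (15), the feasible point $\Omega$ minimizes every $F_j$. For $B=\Omega\triangle Z$ we have $G_j(B)=-\nu(Z)\le-1/4$. This proves (ii).

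In both cases $G$ is affine in $\chi_\Lambda$, and each $F_j$ is an affine function plus $\omega(\tau)$, where $\tau$ is affine and $0\le\tau\le\nu(E)$. We take the densities of the affine parts as derivatives. They are bounded by $1$ because $\varepsilon\le1/2$. This proves (i).

Finally, let $u$ equal $1$ on $R$, $\nu(R)/4$ on $P$, and $0$ on $Z$. When $u$ is substituted for $\chi_E$, all of $x_h$, $T_j$, and $\zeta$ vanish, and $\tau=\nu(R)$. Hence

$$\int u\sigma f_j\,d\nu=-\varepsilon\nu(R),\qquad\int u\sigma g_j\,d\nu=0$$

for all $j$. By (1), $\delta(\lambda,v)\ge\varepsilon\nu(R)\ge c_1\Theta/8$. ∎

**Corollary 3.8.** *Let $\nu$ consist of $1/\alpha$ atoms of mass $\alpha\le1/4$, and let $\omega(t)=t^2$. Then*

$$
\Theta_k(\omega)\asymp
\begin{cases}
\alpha^{1/2}k^{1/4},&k\le\alpha^{-2/3},\\[2pt]
\min\bigl\{1,\ (\alpha\log(2k\alpha^{2/3}))^{1/3}\bigr\},&k\ge\alpha^{-2/3}.
\end{cases}
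$$

*The upper bound holds for every $\nu$ with $a_1\le\alpha$.*

*Proof.* Put $x=\alpha N$. Since $\beta_k(N)=1$ for $x\ge1$, it is enough to consider $x\le1$.

For a lower bound in (2), take $s=\min\{k,\lfloor1/x\rfloor\}$ and the largest admissible constant vector $y$. For an upper bound, use the Cauchy–Schwarz inequality and $\sum_{h\le s}(w_h^N)^2\le\min\{sx^2,x\}$. These give

$$\beta_k(N)\asymp\min\bigl\{1,\sqrt{x\log(1+kx)}\bigr\}.$$

This expression increases with $x$, while $N\omega(1/N)=\alpha/x$ decreases. Each changes by a bounded factor when $x$ is doubled. So the infimum in (3) is comparable to their value at any $x\in[\alpha,1]$ where they are comparable.

If $k\le\alpha^{-2/3}$, take $x=\alpha^{1/2}k^{-1/4}$. Otherwise put $L=\log(2k\alpha^{2/3})\ge1$. Take $x=\alpha^{2/3}L^{-1/3}$ when $\alpha L\le1$, and $x=\alpha$ when $\alpha L>1$; in both cases use $\log(1+2^{L-1}L^{-1/3})\asymp L$. The last assertion follows from Lemma 2.5(i). ∎

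*Remark 3.9.* Let $w$ be a finite nonincreasing nonnegative sequence and let $k\ge2$. Theorem 3.2 with $N=1$ and $u=1/2$, together with Lemma 3.6, gives

$$
\sup_{z_h\in\mathbb R^k,\ \|z_h\|_\infty\le w_h}\ \min_{\epsilon_h=\pm1}\Bigl\|\sum_h\epsilon_hz_h\Bigr\|_\infty\asymp[w]_k .
$$

For equal weights this is Spencer's estimate [24]. Applying that estimate separately to dyadic blocks does not give the general result. For $w_h=h^{-1/2}/\ln(8k/h)$, $h\le k$, it gives a bound of order $\sqrt{\log k}$, whereas $[w]_k\le C$.
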